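# Lossless boosting of real-valued and vector-valued learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a regression algorithm achieves root-mean-square error $d$ under every distribution. We ask whether boosting can extend this guarantee to higher moments of the error without increasing $d$, and how many calls this takes. We show that each call buys exactly one moment: for every integer $q\ge3$, making the $L_q$ error at most $d$ takes $q$ calls, and no fewer. The algorithm works for labels in any Hilbert space, needs no bound on the errors and no knowledge of $d$, and reduces to AdaBoost when the labels are binary. We extend it to all $L_p$ errors with $p>1$ and, at twice the cost, to all normed spaces. For the absolute error a lossless booster does not exist. In that case we halve the error radius of median boosting and find the optimal exponent of the failure probability, which is the same in every normed space.

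## 1 INTRODUCTION

Boosting, introduced by Schapire [Sch90], runs a learning algorithm on several distributions and combines the results. In [Fre92], Freund observed that it can also be applied to real labels, where it turns a small *average* error under every distribution into a small error at *almost every point*. If the mean absolute error is at most $d$, then by Markov's inequality each hypothesis is within $\Delta=d/(1/2-\gamma)$ of the target with probability at least $1/2+\gamma$. Boosting this event and taking the median makes errors larger than $\Delta$ as rare as desired. However, $\Delta$ always exceeds $2d$. For root-mean-square error $d$ the same argument needs $\Delta>\sqrt2\,d$.

We ask whether any such loss is necessary. Let the target be $f:X\to Y$, where $Y$ is a real normed space, and write
$$\mathrm{err}_q(h,P)=\big(E_{x\sim P}\|h(x)-f(x)\|^q\big)^{1/q}.$$
A *$(p,d)$-learner*, given any distribution $P$ on $X$, returns a hypothesis with $\mathrm{err}_p(h,P)\le d$. For $q>p$, a booster is *lossless from $L_p$ to $L_q$* if it turns every such learner into a hypothesis $H$ with $\mathrm{err}_q(H,D)\le d$ on the target distribution $D$. Nothing smaller than $d$ can be promised, since the labels might be $\pm d$ and every hypothesis zero.

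Later work on this form of boosting has used weighted medians [Kég03, HKS19, AHK+23] and, for vector labels, geometric medians [QG26]. These methods start from the probability that the error exceeds a threshold, so for a $(p,d)$-learner they inherit the loss from Markov's inequality. The geometric median costs a further factor [Min15, HS16]. Multiplicative weights followed by averaging [FS99] can approach $d$, but the errors must be bounded and the number of calls grows with the bound. AdaBoost.R [FS97] and gradient boosting [Fri01] need a stronger learner, one that accepts modified losses or modified labels. We know of no earlier lossless booster. For the squared error our result is the following.

*Let $Y$ be a Hilbert space. With $k$ calls to a $(2,d)$-learner one can construct a hypothesis $H$ such that:*

- *$\mathrm{err}_k(H,D)\le d$, which for $k\ge3$ cannot be guaranteed with fewer calls, and*
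- *$D(\|H-f\|\ge\Delta)\le(d/\Delta)^k$ for all $\Delta>d$ at once, where the base $d/\Delta$ is optimal for each $\Delta$.*

Thus error $(1+\eta)d$ on all but an $\epsilon$ fraction of the domain costs about $\eta^{-1}\ln(1/\epsilon)$ calls when $\eta$ is small. For general $p$ the optimal number of moments gained per call is, asymptotically, $\min(p-1,p/2)$. This vanishes at $p=1$, where the same task costs about $2\eta^{-2}\ln(1/\epsilon)$ calls.

Our rule for combining hypotheses is an M-estimator [Hub64] whose influence function grows logarithmically. The idea of bounding such a function by the logarithm of a quadratic is due to Catoni [Cat12], who used it to estimate the mean of independent real samples at a prescribed confidence level. We need a deterministic inequality that holds for arbitrary vectors, at all scales, with constant one. The analysis by a product of weights follows [FS97], and the lower bounds adapt the independent weak learner of [Fre92].

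## 2 THE BOOSTING ALGORITHM

In Sections 2–4, $Y$ is a Hilbert space. For $p>1$ define
$$r=\min(p-1,\;p/2),\qquad L(u)=1+\frac rp\,(u^p-1).$$

The algorithm sets $D_1=D$ and runs for $k$ stages. At stage $t$ it calls the learner on $D_t$, receives $h_t$, computes $d_t=\mathrm{err}_p(h_t,D_t)$, and sets
$$D_{t+1}(dx)=L\!\left(\frac{\|h_t(x)-f(x)\|}{d_t}\right)D_t(dx).\tag{1}$$
By the choice of $d_t$, this is again a probability distribution. If $d_t=0$ then $h_t=f$ almost everywhere under $D$, and the algorithm outputs $h_t$. One may think of $D$ as the uniform distribution on a training set. Section 8 treats the case in which $D$ can only be sampled.

To combine the hypotheses we use the function
$$\psi(s)=\min_{b>0}\big[\ln L(s+b)-r\ln b\big]\quad(p\le2),\qquad\psi(s)=\operatorname{arcsinh}s\quad(p\ge2).\tag{2}$$
The two formulas agree at $p=2$, where the minimum is at $b=\sqrt{1+s^2}$. For $p\le 2$, the minimum is attained and $\ln L$ is Lipschitz and strictly increasing, so $\psi$ is continuous and strictly increasing. Also $\psi(0)=0$, because $L(b)\ge b^r$ by the inequality of weighted means, with equality at $b=1$.

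Let $\Psi(s)=\int_0^s\psi$. The prediction $H(x)$ is the minimizer $z$ of the strictly convex function $\sum_td_t\Psi(\|h_t(x)-z\|/d_t)$. It lies in the span of the $h_t(x)$ and satisfies
$$\sum_{t=1}^k\psi\!\left(\frac{\|h_t(x)-z\|}{d_t}\right)\frac{h_t(x)-z}{\|h_t(x)-z\|}=0,\tag{3}$$
where terms with $h_t(x)=z$ are zero.

For real labels and $p=2$, the whole algorithm is therefore to multiply the weights by $\frac12+\frac12(h_t-f)^2/d_t^2$ and to predict the root of $\sum_t\operatorname{arcsinh}((h_t(x)-z)/d_t)=0$.

## 3 GUARANTEES OF THE ALGORITHM

**Theorem 1** *Let $Y$ be a Hilbert space and $p>1$. Suppose the hypotheses returned have errors $0<d_t<\infty$, and let $\bar d=(d_1\cdots d_k)^{1/k}$. Then*
$$\mathrm{err}_{rk}(H,D)\le\bar d .$$
*In particular:*

- *$\lceil q/r\rceil$ calls suffice for lossless boosting from $L_p$ to $L_q$,*
- *$D(\|H-f\|\ge\Delta)\le(\bar d/\Delta)^{rk}$ for every $\Delta>0$, and*
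- *if $D$ is uniform on $n$ points, the error at each of them is at most $n^{1/(rk)}\bar d$.*

The theorem contains the training error bound of AdaBoost. Take $p=2$ and labels $\pm1$. Given a classifier $g_t$ with weighted error $0<\epsilon_t<1/2$, let $h_t=(1-2\epsilon_t)g_t$, its best multiple in the least-squares sense. Then $d_t=2\sqrt{\epsilon_t(1-\epsilon_t)}$. The factor in (1) is $1/(2\epsilon_t)$ on the mistakes of $g_t$ and $1/(2(1-\epsilon_t))$ elsewhere, which is AdaBoost's update. Moreover,
$$\operatorname{arcsinh}(h_t/d_t)=\tfrac12\ln\tfrac{1-\epsilon_t}{\epsilon_t}\cdot g_t,$$
so the sign of $H$ is AdaBoost's weighted vote. With $\Delta=1$ the second item is the bound $\prod_t2\sqrt{\epsilon_t(1-\epsilon_t)}$ of [FS97].

## 4 PROOF OF THE MOMENT BOUND

We show that the error of $H$ at a point is controlled by the final weight of that point. We begin with an inequality between two numbers.

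**Lemma 2** *If $1<p\le2$ and $u,v\ge0$, then $L(u)L(v)\ge\left(\frac{u+v}2\right)^{2r}$.*

**Proof:** Here $r=p-1$ and $L(u)=(1+ru^p)/p$. For $p=2$ use the identity $(1+u^2)(1+v^2)=(u+v)^2+(1-uv)^2$. For $p<2$ let
$$F(u,v)=\ln L(u)+\ln L(v)-2r\ln\tfrac{u+v}2 .$$
This tends to infinity when $u+v\to0$, and also when $u+v\to\infty$ because $p>2r$. Hence it has a minimum. The minimum is not on an axis, since $\partial_uF(0,v)=-2r/v<0$ and $F$ is symmetric.

Write the minimizer as $u=\mu(1-\xi)$, $v=\mu(1+\xi)$ with $0\le\xi<1$. Setting the two partial derivatives to zero gives
$$u^r\mu(1+r\xi)=1,\qquad v^r\mu(1-r\xi)=1 .$$
Dividing these equations, we get $r\operatorname{artanh}\xi=\operatorname{artanh}(r\xi)$. As $0<r<1$ and $\operatorname{artanh}$ is strictly convex on $[0,1)$, this forces $\xi=0$. Then $\mu=1$, and the minimum is $F(1,1)=0$. ∎

**Lemma 3** *Let $h_1,\dots,h_k\in Y$, let $d_1,\dots,d_k>0$ be arbitrary, and let $z$ satisfy (3). Then for every $y\in Y$,*
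$$\|z-y\|^{rk}\le\prod_{t=1}^kd_t^{\,r}\,L\!\left(\frac{\|h_t-y\|}{d_t}\right).\tag{4}$$

**Proof:** Suppose first that $p\le2$. We claim that for $s\ge0$, $a>0$ and $-1\le c\le1$,
$$\ln L\big(\sqrt{s^2+a^2-2sac}\big)-r\ln a\ \ge\ -c\,\psi(s).\tag{5}$$
Since $p/2\le1$, the left side is concave in $c$, so we need only check the endpoints. For $c=-1$ the claim follows from (2) by taking $b=a$. For $c=1$, note that $|s-a|+(s+b)\ge a+b\ge2\sqrt{ab}$ for every $b>0$. Lemma 2 then gives
$$\ln L(|s-a|)-r\ln a\ \ge\ -\big[\ln L(s+b)-r\ln b\big],$$
and we choose the $b$ that attains the minimum in (2).

We may assume $y\ne z$. Apply (5) with $s_t=\|h_t-z\|/d_t$ and $a_t=\|y-z\|/d_t$, and with $c_t$ the cosine of the angle between $h_t-z$ and $y-z$ (zero if $h_t=z$). The square root is then $\|h_t-y\|/d_t$. Taking the inner product of (3) with $y-z$ shows that $\sum_tc_t\psi(s_t)=0$. Summing (5) over $t$ gives (4).

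For $p>2$ the rule is the same as for $p=2$. Raise the inequality for $p=2$ to the power $p/2$ and use $\big(\frac{1+u^2}2\big)^{p/2}\le\frac{1+u^p}2$. ∎

**Proof of Theorem 1:** Apply (4) at each $x$ with $y=f(x)$. By (1), the product of the factors $L$ is the density of $D_{k+1}$ with respect to $D$, so its expectation is one. Hence $E_D\|H-f\|^{rk}\le\prod_td_t^{\,r}$. The three items follow from monotonicity of $\mathrm{err}_q$ in $q$, from Markov's inequality, and from bounding a maximum by a sum. ∎

Lemma 3 also has a statistical consequence. If $h_1,\dots,h_k$ are independent, possibly biased, estimators of $y$ with $E\|h_t-y\|^2\le d_t^2$, then taking expectations in (4) gives $E\|z-y\|^k\le d_1\cdots d_k$.

## 5 THE NUMBER OF CALLS IS OPTIMAL

As in [Fre92], we require that the final hypothesis depend on $x$ only through $h_1(x),\dots,h_k(x)$. The distributions and the combining rule may be chosen in any adaptive or randomized way, with knowledge of $d$.

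All our lower bounds use the same construction. Fix a finite set $Y_0$ of labels and, for each $y\in Y_0$, a finitely supported distribution $K_y$ on $Y$ with $E_{h\sim K_y}\|h-y\|^p=d^p$. Let $g(y,\cdot)$ map the uniform distribution on $[0,1)$ to $K_y$. Take $X=Y_0\times[0,1)^k$, let $D$ be uniform, and let $f(y,u)=y$. On its $t$-th call the learner returns
$$h_t(y,u)=g(y,\;u_t+\sigma_t\bmod1).$$
For any distribution $P$, the average of $\mathrm{err}_p(h_t,P)^p$ over $\sigma_t\in[0,1)$ is $d^p$. The learner can therefore pick a shift with error at most $d$. Whatever the shifts are, under $D$ the values $h_1,\dots,h_k$ are independent draws from $K_y$ given the label $y$. No booster can do better than the Bayes rule for these draws.

**Theorem 4** *Let $Y$ be any nonzero normed space, let $1\le p<q$, and consider any booster that makes $k$ calls.*

1. *If $q-1>k(p-1)$, it is not lossless from $L_p$ to $L_q$.*
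2. *Let $p>1$. If $q>p\lceil k/2\rceil$, then $\mathrm{err}_q(H,D)/d$ can be arbitrarily large. If $k\ge3$ is odd and $q=p(k+1)/2$, the booster is not lossless.*
3. *If $k$ is even and $0<d<\Delta$, there is a $(2,d)$-learner for which $\|H-f\|\ge\Delta$ has probability at least $(d/\Delta)^k/\sqrt{8k}$.*

**Proof:** Every line through the origin of $Y$ is the range of a projection of norm one, so we may take $Y=\mathbb R$. Let $Y_0=\{\pm1\}$ and $\theta>0$. Let $h_t=\tau\xi_t$, where the sign $\xi_t$ equals $y$ with probability $e^\theta/(2\cosh\theta)$. Take $\tau=\tanh(\theta/(p-1))$ if $p>1$, and $\tau=1$ if $p=1$.

Given $y$, a pattern of signs with sum $S$ has probability $e^{\theta yS}/(2\cosh\theta)^k$. For real $B$,
$$\min_z\tfrac12\big(e^B|1-z|^q+e^{-B}|1+z|^q\big)=\cosh^{1-q}\!\big(B/(q-1)\big),$$
with the minimum at $z=\tanh(B/(q-1))$. The least possible $L_q$ error $R$ therefore satisfies
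$$R^q=\cosh^{-k}\theta\cdot E\cosh^{1-q}\!\big(\theta S/(q-1)\big),\tag{6}$$
where $S$ is now a sum of $k$ fair signs. For $p>1$, the error $d$ of the learner is given by (6) with $k=1$ and $q=p$. For $p=1$ it is $d=1-\tanh\theta$.

As $\theta\to0$,
$$\ln R\sim-\frac{k\theta^2}{2(q-1)},\qquad\ln d\sim-\frac{\theta^2}{2(p-1)}\ \ (p>1),\qquad\ln d\sim-\theta\ \ (p=1).$$
This proves part 1.

As $\theta\to\infty$, for $p>1$ we have $d^q\sim2^qe^{-2\theta q/p}$, while
$$R^q\sim\binom k{k/2}e^{-k\theta}\ \ (k\text{ even}),\qquad R^q\sim2^q\binom k{(k+1)/2}e^{-(k+1)\theta}\ \ (k\text{ odd}).$$
Comparing the exponents proves the first claim of part 2. Comparing the constants proves the second.

Every prediction is at distance at least 1 from one of the two labels. Hence
$$\Pr\big(|H-f|\ge1\big)\ \ge\ \tfrac12\cosh^{-k}\theta\cdot E\,e^{-\theta|S|}.\tag{7}$$
For even $k$ we have $\Pr(S=0)\ge1/\sqrt{2k}$, so (7) is at least $\cosh^{-k}\theta/\sqrt{8k}$. When $p=2$ we have $d=1/\cosh\theta$, and scaling by $\Delta$ proves part 3. ∎

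Together with Theorem 1, this gives the cost of lossless boosting in a Hilbert space.

- If $p\ge2$ and $2q/p\ge3$ is an integer, the least number of calls is exactly $2q/p$.
- If $1<p<2$, it lies between $(q-1)/(p-1)$ and $\lceil q/(p-1)\rceil$.
- If $p=1$, no finite number of calls suffices.

## 6 BOOSTING IN ARBITRARY NORMED SPACES

The proof of Lemma 3 uses angles. Lossless boosting remains possible without them, but it becomes more expensive.

**Theorem 5** *In every normed space and for every $p>1$, there is a booster whose output after $k$ calls satisfies $\mathrm{err}_{rk/2}(H,D)\le\bar d$. In particular, $\lceil2q\rceil$ calls suffice for lossless boosting from $L_2$ to $L_q$. There is a two-dimensional normed space in which $1.08\,q$ calls are necessary for all large $q$.*

We use the following substitute for the law of cosines. Call $\varphi:[0,\infty)\to[0,\infty)$ *admissible* if it is concave and nondecreasing, and equals a positive multiple of $s$ near $s=0$. For $a>0$ and $\rho\ge0$ define
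$$\Gamma_\varphi(a,\rho)=\begin{cases}\varphi(\rho-a)&\text{if }\rho\ge a,\\[2pt]-\dfrac{a-\rho}{a+\rho}\,\varphi(a+\rho)&\text{if }\rho<a.\end{cases}$$

**Lemma 6** *For any $h_1,\dots,h_k$ in a normed space and any admissible $\varphi_1,\dots,\varphi_k$, there is a point $z$ in the convex hull of the $h_t$ such that, for all $y\ne z$,*
$$\sum_t\Gamma_{\varphi_t}\big(\|z-y\|,\|h_t-y\|\big)\ge0 .$$

**Proof:** The functions $\omega_t(s)=\varphi_t(s)/s$ are positive, continuous and nonincreasing on $[0,\infty)$. Map each $z$ in the convex hull to the average of the $h_t$ with weights proportional to $\omega_t(\|h_t-z\|)$. By Brouwer's theorem there is a fixed point $z$. With $s_t=\|h_t-z\|$, it satisfies $\sum_t\omega_t(s_t)(h_t-z)=0$.

Let $a=\|z-y\|$ and $\rho_t=\|h_t-y\|$. Choose a linear functional $\ell$ of norm one with $\ell(z-y)=a$, and put $x_t=\ell(h_t-z)$. Then
$$\sum_t\omega_t(s_t)x_t=0,\qquad x_t\le\rho_t-a,\qquad|x_t|\le s_t\le a+\rho_t .$$
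It suffices to show that $\omega_t(s_t)x_t\le\Gamma_{\varphi_t}(a,\rho_t)$.

If $\rho_t<a$, this follows from $x_t\le\rho_t-a<0$ and $\omega_t(s_t)\ge\omega_t(a+\rho_t)$. If $\rho_t\ge a$, it is immediate when $x_t\le0$. When $x_t>0$ we have $\omega_t(s_t)x_t\le\varphi_t(x_t)\le\varphi_t(\rho_t-a)$. ∎

**Proof of Theorem 5:** Let $\kappa=r/2$, and run the update (1) with $\tilde L(u)=1+\frac\kappa p(u^p-1)$ in place of $L$. Combine the hypotheses by Lemma 6 with $\varphi_t(s)=\varphi(s/d_t)$, where
$$\varphi(s)=s\ \ (s\le2),\qquad\varphi(s)=2+\ln(s/2)\ \ (s\ge2).$$
For $p\le2$ we prove that
$$\Gamma_\varphi(a,\rho)+\ln a\ \le\ g(\rho)\ \le\ G(\rho):=\frac1\kappa\ln\tilde L(\rho),\tag{8}$$
where $g(\rho)=\rho-1$ for $\rho\le3$ and $g(\rho)=2+3\ln(\rho/3)$ for $\rho\ge3$. Lemma 6 and (8), applied with $a=\|z-y\|/d_t$ and $\rho=\|h_t-y\|/d_t$, then give (4) with $\kappa,\tilde L$ in place of $r,L$. The case $p>2$ follows from $p=2$ by raising to the power $p/2$, as in Lemma 3. Integrating gives the upper bound.

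*The first inequality of (8), for $\rho\ge a$.* If $\rho\le3$, use $\varphi(s)\le s$ and $\ln a\le a-1$. Since $s\varphi'(s)\le2$, multiplying both $a$ and $\rho$ by $\lambda>1$ increases the left side by at most $3\ln\lambda$. This reduces the case $\rho>3$ to $\rho=3$.

*The first inequality, for $\rho<a$.* Write $a=\mu(1+\xi)$ and $\rho=\mu(1-\xi)$ with $0<\xi\le1$. If $\mu\le1$, the left side is $\rho-a+\ln a\le\rho-1$. If $\mu>1$, it is
$$(1-\xi)\ln\mu+\ln(1+\xi)-2\xi\ \le\ (1-\xi)\ln\mu-\xi .$$
The last expression is at most $(1-\xi)(\mu-1)-\xi=\rho-1$, which settles $\rho\le3$. For $\rho>3$ it is at most $(1-\xi)\ln\rho\le g(\rho)$, because $-(1-\xi)\ln(1-\xi)\le\xi$.

*The second inequality.* We have $G(1)=0$, and
$$1/G'(\rho)=(1-\kappa/p)\rho^{1-p}+(\kappa/p)\rho$$
is convex and equals 1 at $\rho=1$. Since $p=1+2\kappa$, it is at most 1 at $\rho=3$ exactly when $\ln\frac{1+\kappa}{1-\kappa}\le\kappa\ln9$. This holds for $0\le\kappa\le1/2$, since the left side is convex and equality holds at both ends. Hence $G'\le1$ on $(0,1]$ and $G'\ge1$ on $[1,3]$. Finally, $\rho G'(\rho)=\rho^p/\tilde L(\rho)$ is increasing, so $G'(\rho)\ge3/\rho$ for $\rho\ge3$. Integrating from 1 gives $G\ge g$.

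*The lower bound.* Let $Y$ be the plane of vectors in $\mathbb R^3$ with coordinate sum zero, under the maximum norm. Let $v_j$ have $j$-th coordinate 2 and the other coordinates $-1$. Use the construction of Section 5 with the three labels $-2v_j$. Given the label $-2v_j$, the hypothesis is $v_j$ with probability $1/5$ and each other $v_i$ with probability $2/5$. The errors are 6 and 3 respectively, so $d^2=72/5$.

By adding at most two calls we may assume $k=3n$. Under each label, the probability that every $v_i$ occurs exactly $n$ times is
$$\frac{(3n)!}{(n!)^3}\left(\frac4{125}\right)^n\ge\frac{(108/125)^n}{(k+1)^2}.$$
In that event the three labels are equally likely given the hypotheses. Every $z\in Y$ has a coordinate $z_j\ge0$, and then $\|z+2v_j\|\ge4$. Therefore
$$\frac{\mathrm{err}_q(H,D)^q}{d^q}\ge\frac{(10/9)^{q/2}\,(108/125)^{k/3}}{3(k+1)^2}.$$
Since $\frac32\ln\frac{10}9\big/\ln\frac{125}{108}>1.081$, this exceeds 1 when $q$ is large and $k\le1.08\,q+2$. ∎

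## 7 BOOSTING THE ABSOLUTE ERROR

We now return to the case $p=1$ treated in [Fre92]. Although no higher moment can be kept at $d$, errors above any $\Delta>d$ can be made rare. Let
$$\Delta=\frac d{1-2\gamma},\qquad\beta=\sqrt{1-4\gamma^2},\qquad0<\gamma<\tfrac12 .$$
For the same $\gamma$, this $\Delta$ is half of the radius in [Fre92].

**Theorem 7** *Consider the least probability of $\|H-f\|\ge\Delta$ that can be guaranteed with $k$ calls to a $(1,d)$-learner.*

1. *If $Y=\mathbb R$ and $k$ is odd, it equals $\Pr[\mathrm{Bin}(k,\frac12-\gamma)>k/2]$.*
2. *In every nonzero normed space it is at most $\beta^k$, and for even $k$ it is at least $\beta^k/\sqrt{8k}$.*

**Proof:** Both lower bounds are (7) with $\tanh\theta=2\gamma$, so that $\beta=1/\cosh\theta$. For odd $k$ the right side of (7) is the error of the majority vote.

For the upper bound in part 1 we use the boosting-by-majority theorem [Fre95]. It provides an adaptive choice of distributions $D_t$ with the following property. If at each stage a set of $D_t$-probability at most $\frac12-\gamma$ is marked, then the points marked more than $k/2$ times have $D$-probability at most the stated binomial tail.

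Adding uniform noise halves Markov's bound [Hub19]. Specifically, if $U$ is uniform on $(-\Delta,\Delta)$, then $\Pr(|e+U|\ge\Delta)\le|e|/(2\Delta)$ for every real $e$. Hence there is a constant $u_t$ with
$$D_t\big(|h_t+u_t-f|\ge\Delta\big)\le\frac d{2\Delta}=\tfrac12-\gamma .$$
Mark this set, and output the median of the functions $h_t+u_t$. Its error is less than $\Delta$ at every point marked fewer than $k/2$ times.

For part 2, scale so that $\Delta=1/2$, and hence $d=\frac12-\gamma$. Let
$$L_1(\rho)=\frac{1-\rho}{2(1-d)}+\frac\rho{2d},\qquad G(\rho)=\ln\big(\beta L_1(\rho)\big),$$
and take $D_{t+1}\propto L_1(\|h_t-f\|)D_t$. Since $L_1$ is affine and increasing with $L_1(d)=1$, we have $E_D\prod_tL_1(\|h_t-f\|)\le1$.

The function $G$ is increasing and concave, $G'$ is convex, and $G(0)=-G(1)$. Define $\varphi(s)=2G(1)s$ for $s\le\frac12$ and $\varphi(s)=G(\frac12+s)$ for $s\ge\frac12$. By concavity and $G(\frac12)\ge0$, it is the minimum of these two expressions, so it is admissible. Combine the hypotheses by Lemma 6 with every $\varphi_t=\varphi$.

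We claim that $\Gamma_\varphi(a,\rho)\le G(\rho)$ whenever $a\ge\frac12$. As $\Gamma_\varphi$ is nonincreasing in $a$, we may take $a=\frac12$. For $\rho\ge\frac12$ the claim is $\varphi(\rho-\frac12)\le G(\rho)$, which we have just seen. For $\rho<\frac12$ it says that
$$C(\rho)=(\tfrac12+\rho)G(\rho)+(\tfrac12-\rho)G(1+\rho)\ge0 .$$
Here $C(0)=0$. Since $G'$ is decreasing and convex,
$$C'(\rho)\ge\frac{G'(\rho)+G'(1+\rho)}2-\int_\rho^{1+\rho}G'\ \ge0 .$$
This proves the claim.

By Lemma 6, the inequality $\|H(x)-f(x)\|\ge\Delta$ now implies $\prod_tL_1(\|h_t(x)-f(x)\|)\ge\beta^{-k}$. Markov's inequality finishes the proof. ∎

## 8 BOOSTING BY FILTERING

Suppose now that $D$ is available only through random labeled examples. Suppose also that the learner takes $m$ independent examples from any $P$ and guarantees $E[\mathrm{err}_p(h,P)^p]\le d^p$. We show that the tail bounds survive, although the weights are unbounded.

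Fix $\Delta>d$ and use $d$ in place of every $d_t$, which our pointwise inequalities allow. Each of the multiplicative algorithms then assigns to $h_t$ a factor $L_t(x)>0$. Its mean, over the run of the learner and the distribution given to it, is at most one. The combination $H_t$ of the first $t\ge1$ hypotheses satisfies
$$\|H_t(x)-f(x)\|\ge\Delta\quad\Longrightarrow\quad L_1(x)\cdots L_t(x)\ge\beta^{-t}.\tag{9}$$
Here $\beta=(d/\Delta)^r$ in a Hilbert space and $\beta=(d/\Delta)^{r/2}$ in a general normed space. For $p=1$, $\beta$ is as in Section 7.

**Theorem 8** *For $0<\epsilon\le1/2$ there is a filtering booster that:*

- *makes at most $k=\lceil\ln(2/\epsilon)/\ln(1/\beta)\rceil$ calls,*
- *draws $O\big(\frac m\epsilon(k+\log\frac1\epsilon)\log\frac1\epsilon\big)$ examples and stores at most $m$ at a time, and*
- *has $\Pr(\|H(x)-f(x)\|\ge\Delta)\le\epsilon$, where the probability is over its run and over $x\sim D$.*

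**Proof:** Let $T=2/\epsilon$, $J=\lceil\log_2T\rceil$ and $M=\lceil(k+J)mT\rceil$. Keep a number $A$, initially 1, and give $x$ the weight $w(x)=A\prod_tL_t(x)$. A point whose weight is at least $T$ at the end of a stage is *abandoned*, and its weight is frozen.

In each stage, draw examples and accept each one that is not abandoned with probability $w(x)/T$. Stop when $m$ have been accepted or $M$ have been drawn, and let $N$ be the number drawn. If $m$ were accepted, call the learner on them. In either case multiply $A$ by $1+N/M$. Halt when there are $k$ hypotheses or $A\ge T$, and output the combination of the hypotheses obtained (zero if there are none).

Each stage produces a hypothesis or doubles $A$, so there are at most $k+J$ stages. Since $2^{N/M}\le1+N/M$ and the final value of $A$ is less than $2T$, at most $M(J+1)$ examples are drawn.

Condition on the history before a stage, and let $Z$ be the integral of $w$ over the points not yet abandoned. A draw is accepted with probability $Z/T$, so Wald's identity gives $Z\,E[N]\le mT$. Given which draws were accepted, the accepted examples are independent, with density proportional to $w$ on those points. The expected weight of those points after the stage is therefore at most
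$$Z\,(1+E[N]/M)\le Z+\frac1{k+J}.$$
It follows that the final weight has expectation at most 2. A random point is thus abandoned with probability at most $2/T=\epsilon$.

At any other point $\prod_tL_t(x)<T/A$. If there are $k$ hypotheses, this is less than $\beta^{-k}$. If $A\ge T$, it is less than 1, so there is at least one hypothesis. In both cases (9) shows that the error is less than $\Delta$. ∎

The lower bounds of Sections 5 and 7 apply in this setting too. If the learner chooses each shift $\sigma_t$ at random, it meets the guarantee in expectation without looking at any examples.

## 9 SUMMARY AND OPEN QUESTIONS

For $p>1$, a distribution-free bound on the $L_p$ error can be transferred to every higher moment without loss, in any normed space. For least squares the price is one call per moment, and AdaBoost is the binary case of the algorithm that achieves it.

Three gaps remain. First, for general norms the asymptotic price of a moment, starting from $L_2$, lies between $1.08$ and $2$ calls, and we do not know its value. Second, the combining rule for general norms comes from a fixed point theorem, whereas in a Hilbert space it is a convex minimization. We do not know whether the former can be computed efficiently. Third, for $1<p<2$ our bounds on the moment reached with $k$ calls differ by one. The necessary condition $q-1\le k(p-1)$ has the form of the hypercontractive threshold, and it would be interesting to know whether it is also sufficient for large $k$.
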